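\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Exact Cost of Spiking Observations in Multivariate Evolutionary Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The evolutionary spectra of the latent processes behind neuronal spiking have to be inferred from a small number of binary trials. The existing guarantee for this problem requires the number of trials to outgrow the square of the window length, and the best attainable accuracy has not been known. In this paper, we determine the exact asymptotic minimax risk, including its constant, for the spectral density matrix of a locally stationary Gaussian process observed through logistic spiking with any fixed number $L\ge2$ of trials. The risk is given by Pinsker's formula with the latent spectrum $\Psi$ replaced by $\Psi+N$, the inverse spectrum of the residuals of the nonlinear Bayesian smoother. We construct an estimator that attains this risk without knowing the latent mean or spectrum, and we show that $N$ lies between two explicit white levels proportional to $1/L$. As a result, two trials approach the oracle constant for sharp rhythms, while every bin-by-bin transformation of the spike counts can inflate the variance by an arbitrarily large factor.
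\end{abstract}

\section{Introduction}
Brain rhythms are often accessible only through the spikes that they modulate. In a standard description, a latent continuous process sets the spiking probability through a nonlinear link \cite{SB}, and the object of interest is the spectrum of that process. Estimators for a single stationary latent process were developed in \cite{Miran,DB}.

Rupasinghe and Babadi \cite{RB} extended this program to the evolutionary spectral density (ESD) matrix \cite{Priestley} of a multivariate non-stationary process. They compared a multitaper estimate based on the logit of the trial-averaged spikes with that of an oracle who sees the latent process. For $L$ trials and windows of length $W$, their excess terms are of order $W\log L/\sqrt L$, whereas their simulations use $L=20$ and $W=3200$. This leaves the underlying question open: when $L$ is fixed, what is the best bias-variance trade-off that spikes allow, and how must they be processed to reach it?

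For directly observed series, such questions have exact answers. Pinsker's minimax constant \cite{Pinsker} was carried over to stationary Gaussian spectra in \cite{EP,Golubev} and to missing observations in \cite{Efromovich}. For locally stationary processes \cite{Dahlhaus}, nearly optimal rates appear in \cite{NvS}. Equivalence with Gaussian white noise is known in both settings \cite{GNZ,BMR}. Much less is known under nonlinear observations. Inverting the distortion of covariances is a classical device \cite{VVM,KS}, and minimax \emph{rates} have recently been found for privatized Gaussian series \cite{IR} and for the spectrum of a point process itself \cite{Mastrilli}. To our knowledge, no published result identifies the efficiency bound for a latent spectrum observed through spikes, even for one stationary neuron.

In this work, we identify this bound and attain it, in the multivariate and non-stationary setting. The central object is the \emph{residual}, the spike count minus its expected value under the posterior law of the latent process. A linear filter turns the residuals into the latent process plus uncorrelated noise. We bound the spectrum of this noise, prove that it determines the exact minimax risk, and construct an estimator with that risk. We assume that the latent process is Gaussian. The state-space model of \cite{RB} is also Gaussian, but the theorems there assume boundedness instead and are pointwise in frequency.

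Several ingredients are borrowed. Splitting a nonlinear output into signal and uncorrelated distortion goes back to Bussgang \cite{Bussgang}. Replacing a channel by its Fisher score is familiar from low-rank matrix estimation \cite{LKZ}, where each entry carries a weak signal and the score acts entrywise. Here the signal in each bin is of order one, and the score depends on the entire record. We control it through the decay of correlations in log-concave measures \cite{HS}, using a coupling of Langevin diffusions as in \cite{FS}. The outer minimax argument follows \cite{Pinsker,GL}.

Section \ref{sec:prob} states the model, and Section \ref{sec:est} constructs the estimator. The main results are in Section \ref{sec:theory}, followed by an analytical case study in Section \ref{sec:case} and concluding remarks in Section \ref{sec:con}. The appendices contain the proofs.

\section{Problem Formulation}\label{sec:prob}
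Let $x_t\in\mathbb R^J$ be the latent process and let $\lambda_{t,j}=\sigma(x_{t,j})$, where $\sigma(x)=1/(1+e^{-x})$. Given $x$, each of $L$ trials of neuron $j$ has a spike in bin $t$ with probability $\lambda_{t,j}$, all independently. We observe $K$ bins. The counts
\[
y_{t,j}\mid x\ \sim\ \operatorname{Binomial}(L,\lambda_{t,j}),\qquad 1\le t\le K,\quad 1\le j\le J,
\]
are sufficient. The integers $J$ and $L$ are fixed, and $K\to\infty$.

The parameter $\theta=(\mu,(\Gamma_h)_{h\in\mathbb Z})$ consists of real vector and matrix functions of rescaled time $u$, with $\Gamma_{-h}=\Gamma_h^\top$. As is usual for Sobolev ellipsoids, we take them to have period one. The process $(x_t)_{t\in\mathbb Z}$ is Gaussian with
\begin{equation}\label{eq:model}
\E x_t=\mu(t/K),\qquad \Cov(x_{t+h},x_t)=\Gamma_h(u_{th}),\qquad u_{th}:=(t+h/2)/K .
\end{equation}
Our goal is to estimate the ESD matrix $\Psi(u,\omega)=\sum_h\Gamma_h(u)e^{-ih\omega}$. All spectra below have this normalization.

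We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for $L^2$ norms of functions, and $\iint$ for integration over $[0,1]\times[-\pi,\pi]$ against $du\,d\omega/2\pi$. The functions $\phi_l(u)=\cos2\pi lu+\sin2\pi lu$, $l\in\mathbb Z$, form an orthonormal basis and satisfy $\phi_l^2+\phi_{-l}^2=2$. Let $\mu_l$ and $\Gamma_{lh}$ be the coefficients of $\mu$ and $\Gamma_h$, so that $\|\Psi\|^2=\iint|\Psi|^2=\sum_{l,h}|\Gamma_{lh}|^2$. For smoothness $\alpha$ in time and $\beta$ in frequency, put
\[
a_{lh}^2=|l|^{2\alpha}+|h|^{2\beta},\qquad
\|\theta\|^2=\|\mu\|^2+\|\Psi\|^2,\qquad
\|\theta\|_*^2=\sum_l|l|^{2\alpha}|\mu_l|^2+\sum_{l,h}a_{lh}^2|\Gamma_{lh}|^2 .
\]

\emph{Assumption (1).} $\alpha\ge1$ and $\gamma:=\beta\,(1-\frac1{2\alpha})>1$. This includes $\alpha=\beta=2$.

\emph{Assumption (2).} For a fixed $R$, the parameter lies in
$\Theta=\{\theta:\|\theta\|+\|\theta\|_*\le R,\ \Psi\succeq R^{-1}\Id\}$.

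By Lemma \ref{lem:pd} below, Eq.~\eqref{eq:model} defines a process for all $\theta\in\Theta$ once $K$ is large. Each frozen value $\eta=\theta(u)$ defines a stationary model, and we let $\mathcal S$ be the set of these values.

The difficulty of the problem varies with $\theta$, so we measure the risk on the local classes
\[
\Theta(\theta_0,\delta)=\{\theta\in\Theta:\ \|\theta-\theta_0\|_*^2\le Q,\ \|\theta-\theta_0\|\le\delta\},
\]
where $Q>0$ is fixed. We call $\theta_0$ \emph{interior} if $\|\theta_0\|+\|\theta_0\|_*+\sqrt Q<R$ and $\Psi_0\succ R^{-1}\Id$ everywhere. Every parameter with finite norms and a positive definite ESD is interior for large $R$.

\section{Efficient Estimate of the Spectral Density Matrix}\label{sec:est}
\subsection{Residuals and Pseudo-Observations}
Let $e_t=y_t-L\lambda_t$. In a stationary model $\eta\in\mathcal S$, define the residuals
\[
r^m_{\eta,t}=\E_\eta[e_t\mid y_{t-m},\dots,y_{t+m}],\qquad r_{\eta,t}=\lim_{m\to\infty}r^m_{\eta,t}.
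\]
Let $I_\eta(\omega)$ be the spectral density matrix of $r_\eta$. The \emph{effective spectrum} and the \emph{equivalent noise} are
\[
F_\eta(\omega)=I_\eta(\omega)^{-1}=\sum_sF_{\eta,s}e^{-is\omega},\qquad N_\eta=F_\eta-\Psi_\eta .
\]
The \emph{pseudo-observations} and their finite-memory versions are
\[
z_{\eta,t}=\sum_sF_{\eta,s}\,r_{\eta,t-s},\qquad z^m_{\eta,t}=\sum_{|s|\le m}F_{\eta,s}\,r^m_{\eta,t-s}.
\]
Theorem \ref{thm:noise} shows that all these objects exist.

More generally, a \emph{local statistic} of memory $n$ is a sequence $g_t=g(y_{t-n},\dots,y_{t+n})\in\mathbb R^J$. Its \emph{gain} under $\eta$ is its average linear response to the latent process:
\[
G_s=\E_\eta\Big[\frac{\partial\,\E[g_0\mid x]}{\partial x_{-s}}\Big],\qquad G(\omega)=\sum_sG_se^{-is\omega}.
\]

Finally, let $p=1/\alpha+1/\beta$, let $V$ be the area of $\{(s,t):|s|^{2\alpha}+|t|^{2\beta}\le1\}$, and define
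\begin{equation}\label{eq:d}
d(\theta)=\iint\big(\tr F_{\theta(u)}(\omega)\big)^2,\qquad
\rho=K^{-2/(p+2)},\qquad
\kappa(d)=\Big(\frac{(p+1)(p+2)QK}{pVd}\Big)^{1/(p+2)}.
\end{equation}

\subsection{Pilot Estimate and Correction}
The pseudo-observations depend on the unknown parameter, so we start from a moment-based pilot. For a local statistic $g$, divide the times at which it can be computed into consecutive blocks of length between $K^{2/3}$ and $2K^{2/3}$. Let $\check g_t$ be $g_t$ minus its block average. For an interval $U\subset[0,1]$ and $h\ge0$, set
\[
\hat c_{lh}(g,U)=\frac1K\sum_{t:\,u_{th}\in U}\check g_{t+h}\,\check g_t^\top\phi_l(u_{th}),
\]
where the sum runs over the computable terms. The corresponding model covariance is $c_h(u;g,\theta)=\Cov_\theta(g_{t+h},g_t)$ with $t=Ku-h/2$. When $t$ is not an integer, we use Eq.~\eqref{eq:model} on the grid $t+\mathbb Z$. We also write $b(u;\theta)=\E_{\theta(u)}y_0$.

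Let $h_0=\lceil\log K\rceil$ and $h_1=\lceil\rho^{-1/(2\beta)}\rceil$. Let $n_h=K^{1/(2\alpha+1)}$ for $h\le h_0$ and $n_h=\rho^{-1/(2\alpha)}$ for $h>h_0$. From the raw counts, form
\[
\hat b=\sum_{|l|\le n_0}\Big(\frac1K\sum_{t=1}^Ky_t\phi_l(t/K)\Big)\phi_l,\qquad
\hat c_h=\sum_{|l|\le n_h}\hat c_{lh}(y,[0,1])\,\phi_l .
\]
The pilot $\tilde\theta$ is any minimizer over $\theta'\in\Theta$ of
\begin{equation}\label{eq:pilot}
h_0\|\hat b-b(\cdot;\theta')\|^2+h_0\sum_{h=0}^{h_0}\|\hat c_h-c_h(\cdot;y,\theta')\|^2+\sum_{h=h_0+1}^{h_1}\|\hat c_h-c_h(\cdot;y,\theta')\|^2 .
\end{equation}
Algorithm \ref{alg} then computes the covariances of the pseudo-observations, subtracts the noise covariances predicted by the pilot, and applies a time-lag window.

\begin{algorithm}[h]
\caption{Estimation of the ESD matrix from pseudo-observations}\label{alg}
\textbf{Inputs:} counts $y$, class constants $\alpha,\beta,Q,R$, memory $m$, number of time cells $M$.
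\begin{algorithmic}[1]
\STATE Compute the pilot $\tilde\theta$ and $\tilde\kappa=\kappa(d(\tilde\theta))$.
\STATE For $1\le i\le M$, set $U_i=[\frac{i-1}M,\frac iM)$ and $\tilde g_i=z^m_{\tilde\theta(i/M)}$.
\STATE For $h>h_0$ and $a_{lh}<\tilde\kappa$, treating each $\tilde g_i$ as a fixed function, compute
\[
Y_{lh}=\sum_{i=1}^M\Big\{\hat c_{lh}(\tilde g_i,U_i)-\int_{U_i}\big[c_h(u;\tilde g_i,\tilde\theta)-\tilde\Gamma_h(u)\big]\phi_l(u)\,du\Big\}.
\]
\STATE Set $\hat\Gamma_{lh}=(1-a_{lh}/\tilde\kappa)_+Y_{lh}$ for $h>h_0$, $\hat\Gamma_h=\tilde\Gamma_h$ for $0\le h\le h_0$, and $\hat\Gamma_{-h}=\hat\Gamma_h^\top$.
\STATE Return the $L^2$ projection $\hat\Psi$ of $\sum_h\hat\Gamma_he^{-ih\omega}$ onto the convex set of ESDs of members of $\Theta$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first describe the equivalent noise. For $\eta\in\mathcal S$ with means $\mu_j$ and variances $v_j$, let
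\[
N_-=\diag_j\frac1{L\,\E[\lambda_{0,j}(1-\lambda_{0,j})]},\qquad
N_+=\diag_j\E\Big[\frac1{L\lambda_{0,j}(1-\lambda_{0,j})}\Big]=\diag_j\frac{2+2e^{v_j/2}\cosh\mu_j}{L}.
\]

\begin{thm}[Equivalent Noise]\label{thm:noise}
Let $L\ge1$ and $\eta\in\mathcal S$. The residuals $r^m_\eta$ converge uniformly, $I_\eta$ is positive definite, and $F_\eta$ has absolutely summable coefficients. Moreover:
\begin{enumerate}
\item[(a)] $z_{\eta,t}-(x_t-\mu)$ is uncorrelated with the process $x$ and has spectrum $N_\eta$.
\item[(b)] $N_-\preceq N_\eta(\omega)\preceq N_+$ at every frequency.
\item[(c)] Every local statistic, with spectrum $S_g$ and gain $G$, satisfies $S_g\succeq GF_\eta G^*$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:noise}. \end{proof}

Part (c) compares $z_\eta$ with other ways of preprocessing the spikes. Our main result shows that $F_\eta$ governs \emph{all} estimators. Define
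\[
P(d)=\Big(\frac{(p+2)Q}{p}\Big)^{p/(p+2)}\Big(\frac{Vd}{p+1}\Big)^{2/(p+2)} .
\]

\begin{thm}[Exact Minimax Risk]\label{thm:main}
Let Assumptions (1) and (2) hold.
\begin{enumerate}
\item[(a)] For every $L\ge1$, every interior $\theta_0$ and every $\delta>0$,
\[
\liminf_{K\to\infty}\ \inf_{\bar\Psi}\ \sup_{\theta\in\Theta(\theta_0,\delta)}K^{2/(p+2)}\,\E_\theta\|\bar\Psi-\Psi\|^2\ \ge\ P(d(\theta_0)),
\]
where the infimum is over all estimators based on the spikes.
\item[(b)] For every $L\ge2$ there are sequences $m_K$ and $M_K$, depending only on $J,L,\alpha,\beta,Q,R$, for which Algorithm \ref{alg} satisfies, for every $\theta_0\in\Theta$,
\[
\lim_{\delta\to0}\ \limsup_{K\to\infty}\ \sup_{\theta\in\Theta(\theta_0,\delta)}K^{2/(p+2)}\,\E_\theta\|\hat\Psi-\Psi\|^2\ \le\ P(d(\theta_0)).
\]
\end{enumerate}
\end{thm}
\begin{proof} Part (b) is proved in Appendix \ref{app:upper} and part (a) in Appendix \ref{app:lower}. \end{proof}

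\noindent{\bf Remark.} For a directly observed series, Bartlett's formula gives the variance level $d^{\sf or}(\theta)=\iint(\tr\Psi)^2$ for sample covariances at large lags. This is the level in the classical constant \cite{EP}, and we call $P(d^{\sf or})$ the oracle constant. Theorem \ref{thm:main} says that the whole cost of spiking is the replacement of $\Psi$ by $\Psi+N$. By Theorem \ref{thm:noise}(b), $N$ stays below a white level however sharp the latent peaks are, so the harmonics created by the link cannot build up in it. The condition $L\ge2$ cannot be dropped from part (b). With one trial and a univariate white latent process, the data are i.i.d.\ Bernoulli variables, which do not determine the latent variance.

\begin{corollary}[Comparison with the Oracle]\label{cor}
Let $B=\sup_u\sum_j\big(2+2e^{\Gamma_{0,jj}(u)/2}\cosh\mu_j(u)\big)$. Then
\[
1\ \le\ \frac{P(d(\theta))}{P(d^{\sf or}(\theta))}\ \le\ \Big(1+\frac{B}{L\sqrt{d^{\sf or}(\theta)}}\Big)^{4/(p+2)} .
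\]
\end{corollary}
\begin{proof}
By Theorem \ref{thm:noise}(b), $\tr\Psi\le\tr F\le\tr\Psi+B/L$. Now take $L^2$ norms.
\end{proof}

The number of trials needed to come within a given factor of the oracle constant therefore does not grow with the record length.

\section{Case Study: A Sharp Rhythm at a Low Spiking Rate}\label{sec:case}
Take $J=1$, a constant mean $\mu$, and $\Gamma_h=ve^{-|h|/\tau}\cos(\omega_0h)$, a rhythm with coherence time $\tau$. Consider any binwise transformation $g(y_t)$, scaled to have unit gain. Examples are the peristimulus time histogram and the clipped logit considered in \cite{RB}. Put $d_g=\sum_h\Cov(g(y_h),g(y_0))^2$. By Lemma \ref{lem:cov}(c), $d_g/K$ is the asymptotic variance of a sample covariance of $g(y_t)$ at a large lag. Thus $d_g$ is the variance level that results from using $g$ in place of the pseudo-observations.

\begin{prop}\label{prop}
Fix $L\ge2$, $\omega_0$ and $A>0$. There are $v$ and $\mu$ such that
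\[
\lim_{\tau\to\infty}\frac{d}{d^{\sf or}}=1\qquad\text{and}\qquad\liminf_{\tau\to\infty}\ \inf_g\frac{d_g}{d^{\sf or}}\ge A .
\]
\end{prop}
\begin{proof} See Appendix \ref{app:prop}. \end{proof}

In this regime the spikes lose almost nothing, but no binwise transformation comes close to extracting what they contain.

\section{Concluding Remarks}\label{sec:con}
We determined the exact minimax risk for evolutionary spectra observed through a fixed number of spiking trials. It is governed by the inverse spectrum of the smoothing residuals, and a corrected quadratic estimate built from these residuals attains it.

The results are asymptotic, concern integrated squared error, and take the smoothness class as known. The sequences $m_K$ and $M_K$ come from a diagonal argument, and we make no claim about computational cost. Explicit tuning rules and spike-history dependence remain to be treated.

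\appendices
\section{Decay of Correlations}\label{app:decay}
Constants $C,c>0$ may depend on $J,L,\alpha,\beta,Q,R$ and on the constants in the hypotheses of a lemma. Other dependence is marked by a subscript. Terms $o(1)$ refer to $K\to\infty$ and are uniform in $\theta$. Put $q(h)=(1+|h|)^{-\gamma}$. Since $\gamma>1$, $q$ is summable and $q*q\le Cq$.

For $h\ne0$ we have $\sum_la_{lh}^{-2}\le C|h|^{\beta/\alpha-2\beta}=C|h|^{-2\gamma}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:env}
\sum_hq(h)^{-2}\sup_u|\Gamma_h(u)|^2\le C\big(\|\theta\|^2+\|\theta\|_*^2\big).
\end{equation}
Since $\alpha\ge1$, the functions $\mu$ and $\Gamma_h$ have derivatives bounded in $L^2$, and so they are equicontinuous on $\Theta$. The set $\Theta$ is convex and compact for $\|\cdot\|$. The map $(\theta,u)\mapsto\theta(u)$ is uniformly continuous into $\mathcal S$, which is compact under coordinatewise convergence. The lemmas of this appendix hold under every $\theta\in\Theta$, for large $K$ and any shift of the grid, and under every $\eta\in\mathcal S$.

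\begin{lemma}\label{lem:pd}
The matrix $\Sigma$ given by Eq.~\eqref{eq:model} on any finite interval satisfies $(2R)^{-1}\Id\preceq\Sigma\preceq C\,\Id$.
\end{lemma}
\begin{proof}
The upper bound follows from $|\Sigma_{st}|\le Cq(s-t)$. For a finitely supported $v$, summing over all intervals $\cT$ of $n$ bins gives
\[
\frac1n\sum_{\cT}v_\cT^\top\Sigma v_\cT=\sum_{s,t}(1-|s-t|/n)_+\,v_s^\top\Sigma_{st}v_t .
\]
This differs from $v^\top\Sigma v$ by at most $C|v|^2\sum_hq(h)\min(1,|h|/n)$, which is below $|v|^2/(4R)$ for a large fixed $n$. By equicontinuity, each block of length $n$ is within $o(1)$ of a frozen Toeplitz block, and the latter is at least $R^{-1}\Id$.
\end{proof}

We call $f(y)$ \emph{localized at} a finite set $\mathcal B$ of times if $|f|\le C$ and altering any one $y_k$ changes $f$ by at most $C\sum_{t\in\mathcal B}q(k-t)$. All functions below depend on finitely many bins or are uniform limits of such functions. A product of localized functions is localized at the union of their sets.

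\begin{lemma}\label{lem:post}
Let $\cT$ be a finite interval and $s,t\in\cT$. With constants independent of $\cT$, $\E[\lambda_t\mid y_\cT]$ is localized at $t$, and $\Cov(\lambda_s,\lambda_t\mid y_\cT)$ is localized at $\{s,t\}$ and bounded by $Cq(s-t)$.
\end{lemma}
\begin{proof}
Fix $k\in\cT$. Let $w_t=1+(|t-k|/n)^\gamma$ and $W=\diag(w_t\Id)$. The mean value theorem for $|s-t|\le n$, and the triangle inequality otherwise, give
\[
|w_s-w_t|\le C\min(1,|s-t|/n)\,w_t+C(|s-t|/n)^\gamma .
\]
The blocks of $W\Sigma W^{-1}-\Sigma$ are $\Sigma_{st}(w_s-w_t)/w_t$, so they are dominated by a sum of two kernels. The first has operator norm at most $C\sum_hq(h)\min(1,|h|/n)$. By Eq.~\eqref{eq:env}, the second has squared Hilbert--Schmidt norm at most $Cn^{-2\gamma}\sum_tw_t^{-2}\le Cn^{1-2\gamma}$. Both vanish as $n\to\infty$. Using Lemma \ref{lem:pd} and taking inverses, we can fix $n$, independently of $k$ and $\cT$, so that $v^\top W\Sigma^{-1}W^{-1}v\ge c|v|^2$ for all $v$.

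The posterior law of $x_\cT$ is $\pi\propto e^{-\Phi}$, where
\[
\Phi(x)=\tfrac12(x-\E x)^\top\Sigma^{-1}(x-\E x)+\sum_{t,j}\big\{L\log(1+e^{x_{t,j}})-y_{t,j}x_{t,j}\big\}.
\]
Let $\pi'\propto e^{\chi(x_k)}\pi$, where $|\nabla\chi|\le\epsilon$ and $\chi$ has bounded second derivatives. Run the Langevin diffusions $X$ and $X'$ of $\pi$ and $\pi'$, each started from its invariant law, with the same Brownian motion. Their difference $\xi=X'-X$ solves
\[
\dot\xi=-(\Sigma^{-1}+D)\xi+\nabla\chi(X'_k),
\]
where $D$ is diagonal and nonnegative because $\sigma$ is increasing. Since $D$ commutes with $W$ and $w_k=1$, the derivative of $\frac12|W\xi|^2$ is at most $-c|W\xi|^2+\epsilon|W\xi|$. Hence $\limsup|W\xi|\le\epsilon/c$ almost surely. For every bounded $1$-Lipschitz function $f$ of $x_{\mathcal B}$, it follows that
\[
|\E_{\pi'}f-\E_\pi f|\le C\epsilon\sum_{t\in\mathcal B}q(t-k).
\]
Altering $y_k$ corresponds to a linear $\chi$, and taking $f=\lambda_{t,j}$ and $f=\lambda_{s,j}\lambda_{t,j'}$ proves the two localization claims. Taking $k=s$ and $\chi=\epsilon\lambda_{s,j}$, and letting $\epsilon\to0$, bounds the covariance.
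\end{proof}

\begin{lemma}\label{lem:cov}
(a) If $f$ and $f'$ are localized at $\mathcal B$ and $\mathcal B'$, then $|\Cov(f,f')|\le C\sum_{t\in\mathcal B,\,t'\in\mathcal B'}q(t-t')$.

(b) If each $f_t$ is centered and localized at $\{t,t+h\}$, then $\E|\sum_tb_tf_t|^4\le C(\sum_tb_t^2)^2$ for deterministic $b_t$.

(c) If $h\ge1$, and $f_t$ and $f'_t$ are centered vectors localized at $t+h$ and $t$ respectively, then for sums over $O(K)$ times,
\[
\Var\Big(\sum_tf_t^\top f'_t\Big)=\sum_{t,t'}\big\langle\Cov(f_t,f_{t'}),\Cov(f'_t,f'_{t'})\big\rangle+O(Kh^{1-\gamma}).
\]
\end{lemma}
\begin{proof}
Let $\delta_k(f)$ be the largest change in $f$ caused by altering $y_k$. Given $x$ the bins are independent, so martingale differences give $|\Cov(f,f'\mid x)|\le\sum_k\delta_k(f)\delta_k(f')$. The function $\bar f(x)=\E[f\mid x]$ has partial derivatives $\Cov(f,y_{k,j}\mid x)$, which are bounded by $L\delta_k(f)$. Gaussian interpolation writes $\Cov(\bar f,\bar f')$ as an average of terms $\nabla\bar f^\top\Sigma\nabla\bar f'$. It is therefore at most $C\sum_{k,k'}\delta_k(f)q(k-k')\delta_{k'}(f')$, and (a) follows from $q*q\le Cq$.

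For (b), Young's inequality shows that $f=\sum_tb_tf_t$ has $\sum_k\delta_k(f)^2\le C\sum_tb_t^2$. McDiarmid's inequality for $f-\bar f$ and Gaussian concentration for $\bar f$ show that both are sub-Gaussian with variance parameter $C\sum_tb_t^2$.

For (c), take one coordinate of each factor, put $s=t-t'$, and consider
\[
\Cov(f_tf'_t,f_{t'}f'_{t'})-\Cov(f_t,f_{t'})\Cov(f'_t,f'_{t'}).
\]
By (a), this is $O(q(s)+q(s+h)+q(s-h))$. We claim that it is also $O(q(h))$. First, $\E f_tf'_t=O(q(h))$. If $|s|\le h/2$, the claim follows by applying (a) to $f_tf_{t'}$ and $f'_tf'_{t'}$. If $|s|>h/2$, the latest of the four times is at least $h/2$ from the others, and its factor is centered. Then (a) bounds both the fourth moment and $\Cov(f_t,f_{t'})$ by $Cq(h)$. We conclude with
\begin{equation}\label{eq:min}
\sum_s\min\{q(h),\ q(s)+q(s+h)+q(s-h)\}\le Ch^{1-\gamma}.\qedhere
\end{equation}
\end{proof}

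\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
Let $\cT\supset[t-m,t+m]$. By the tower property, $\E[e_t\mid y_{t-m},\dots,y_{t+m}]$ is an average of $\E[e_t\mid y_\cT]$ over the other bins. Lemma \ref{lem:post} thus gives, for every $y$ and under either $\theta$ or $\eta$,
\begin{equation}\label{eq:trunc}
\big|\E[e_t\mid y_\cT]-\E[e_t\mid y_{t-m},\dots,y_{t+m}]\big|\le Cm^{1-\gamma}.
\end{equation}
Hence $r^m_{\eta,t}$ converges to $r_{\eta,t}=\E_\eta[e_t\mid y]$ uniformly in $y$ and $\eta$, and all these functions are centered and localized at $t$. For fixed $m$, $r^m_\eta$ is continuous in $\eta$. Let $\mathcal W$ be the algebra of matrix functions with absolutely summable Fourier coefficients. Lemma \ref{lem:cov}(a) and dominated convergence show that $\eta\mapsto I_\eta$ is continuous into $\mathcal W$.

\emph{Upper bound in (b).} On a finite interval let $A=\Sigma^{-1}$, $D(x)=\diag(L\lambda_{t,j}(1-\lambda_{t,j}))$ and $r^\cT=\E[e_\cT\mid y_\cT]$. The identity $\E_\pi\nabla\Phi=0$ reads $r^\cT=A(\E[x\mid y_\cT]-\E x)$. The Brascamp--Lieb inequality \cite{BL} states that $\Cov_\pi(x)\preceq\E_\pi(\nabla^2\Phi)^{-1}$ whenever $\nabla^2\Phi\succ0$. Therefore
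\[
\Cov(r^\cT)=A-A\,\E[\Cov(x\mid y_\cT)]A\ \succeq\ \E\big[A-A(A+D(x))^{-1}A\big]=\E\big[(\Sigma+D(x)^{-1})^{-1}\big].
\]
For any positive definite $X$ we have $v^*X^{-1}v\ge2\operatorname{Re}v^*w-w^*Xw$, and so
\[
v^*\Cov(r^\cT)v\ge2\operatorname{Re}v^*w-w^*\big(\Sigma+\E[D(x)^{-1}]\big)w .
\]
Take $v_t=|\cT|^{-1/2}e^{it\omega}\xi$ and $w_t=(\Psi(\omega)+N_+)^{-1}v_t$, and let $\cT$ grow. By Eq.~\eqref{eq:trunc} and Lemma \ref{lem:cov}(a), the left side tends to $\xi^*I(\omega)\xi$. The right side tends to $\xi^*(\Psi(\omega)+N_+)^{-1}\xi$. Thus $I\succeq(\Psi+N_+)^{-1}$, which shows that $I$ is invertible and $N\preceq N_+$. By Wiener's lemma $F_\eta\in\mathcal W$. Since inversion is continuous, $\eta\mapsto F_\eta$ is continuous into $\mathcal W$. In particular, $d$ is continuous and positive on $\Theta$.

\emph{Parts (a) and (c), and the lower bound in (b).} Write $S_{ff'}$ for a cross-spectrum. For a local statistic, differentiating the binomial likelihood gives $G_s=\E[g_0e_{-s}^\top]=\E[g_0r_{-s}^\top]$. Together with Gaussian integration by parts, this yields
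\[
G=S_{ge}=S_{gr},\qquad S_{gx}=G\Psi .
\]
The joint spectral matrix of $(g,r)$ is positive semidefinite, and its Schur complement gives (c). Taking $g=r^m$ and letting $m\to\infty$ gives $S_{re}=I$ and $S_{rx}=I\Psi$. Consequently
\[
S_{zz}=F,\qquad S_{zx}=\Psi,\qquad S_{ze}=\Id,
\]
which proves (a). The process $e$ is white with covariance $N_-^{-1}$ and is uncorrelated with $x$. The joint spectral matrix of $(z-x,e)$ thus has diagonal blocks $N$ and $N_-^{-1}$ and off-diagonal blocks $\Id$. Its Schur complement gives $N\succeq N_-$. \hfill$\square$

We record a consequence for later use.

\begin{lemma}\label{lem:approx}
For every $\epsilon>0$ there are $m$ and $M$ with the following property. For every $\theta\in\Theta$ and $i\le M$, the gain $G^u$ and spectrum $S^u$ of $g_i=z^m_{\theta(i/M)}$ under $\theta(u)$ satisfy
\[
\sum_s\sup_{u\in U_i}|G^u_s-\delta_{s0}\Id|\le\epsilon,\qquad\sup_{u\in U_i,\ \omega}|S^u(\omega)-F_{\theta(u)}(\omega)|\le\epsilon .
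\]
\end{lemma}
\begin{proof}
Under $\eta$, the gain and the spectrum of $r^m_\eta$ both tend to $I_\eta$ in $\mathcal W$, uniformly in $\eta$. By compactness, the truncations of $F_\eta$ also converge uniformly. Hence the gain and spectrum of $z^m_\eta$ tend uniformly to $\Id$ and $F_\eta$. Fix a large $m$. The gain and spectrum of $z^m_\eta$ under $\eta'$ are jointly continuous in $(\eta,\eta')$, by Lemma \ref{lem:cov}(a) and dominated convergence, and the gain has at most $4m+1$ nonzero coefficients. Uniform continuity now provides $M$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:upper}
We have $\#\{(l,h)\in\mathbb Z^2:a_{lh}\le\kappa\}\sim V\kappa^p$. With $\kappa=\kappa(d)$ and $w_{lh}=(1-a_{lh}/\kappa)_+$, partial summation gives
\begin{equation}\label{eq:sums}
\frac dK\sum w_{lh}^2\sim\frac{2Q}{p\kappa^2},\qquad
\frac dK\sum w_{lh}(1-w_{lh})\sim\frac Q{\kappa^2},\qquad
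\frac dK\sum w_{lh}\sim\Big(1+\frac2p\Big)\frac Q{\kappa^2}=P(d)\rho .
\end{equation}
There are $O(K\rho)$ indices with $a_{lh}\le2\kappa$. By Assumption (1), these indices and those used in the pilot satisfy $|l|,|h|\le K^{1/3}$ for large $K$.

Next, let $g$ have memory $n$ and let $h>2n$. Then $c_h(u;g,\theta)=\mathcal C(\pi_+,\pi_-,X)$, where $\pi_\pm$ list the means and covariances within the two latent windows, and
\[
X_{ss'}=\Gamma_{h-s+s'}\big(u-\tfrac{s+s'}{2K}\big),\qquad|s|,|s'|\le n,
\]
is their cross-covariance. Price's formula \cite{Price} states that a change $d\Sigma$ in a Gaussian covariance changes $\E f$ by $\frac12\langle d\Sigma,\E\nabla^2f\rangle$. Since $\E[g_0\mid x]$ has bounded derivatives of every order, so does $\mathcal C$. Moreover, $\mathcal C$ vanishes at $X=0$, where the windows are independent. Comparing its derivatives at $X$ and at $0$ gives
\begin{equation}\label{eq:price}
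d\mathcal C=\sum_{s,s'}G_s(\pi_+)\,dX_{ss'}\,G_{s'}(\pi_-)^\top+O(|X|)\big(|dX|+|d\pi_+|+|d\pi_-|\big),
\end{equation}
where $G_s(\pi)$ is the gain under the window law $\pi$. The implied constant depends on $n$ and $\sup|g|$.

\begin{lemma}\label{lem:emp}
Let $g$ have bounded memory and size, let $g_t^\circ=g_t-\E g_t$, and let $|l|,h\le K^{1/3}$. Put
\[
\xi_{lh}(g,U)=\frac1K\sum_{t\in\mathbb Z:\,u_{th}\in U}\phi_l(u_{th})\big(g^\circ_{t+h}g_t^{\circ\top}-\E g^\circ_{t+h}g_t^{\circ\top}\big).
\]
Then $\E|\xi_{lh}(g,U)|^2\le C/K$ and
\[
\E\Big|\hat c_{lh}(g,U)-\int_Uc_h(u;g,\theta)\phi_l(u)\,du-\xi_{lh}(g,U)\Big|^2\le CK^{-4/3}.
\]
\end{lemma}
\begin{proof}
The first bound is Lemma \ref{lem:cov}(b). Write $\check g_t=g_t^\circ-A_t-B_t$, where $A_t$ is the block average of $g^\circ$, and $B_t$ is the block average of $\E g$ minus $\E g_t$. By Lemma \ref{lem:cov}(b), $A_t$ has $L^4$ norm $O(K^{-1/3})$. As a function of $t/K$, $\E g_t$ has a derivative bounded in $L^2$, so the Cauchy--Schwarz inequality on each block gives $K^{-1}\sum_t|B_t|^2\le CK^{-2/3}$.

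We bound the resulting terms of $\hat c_{lh}$ in root mean square. Products of two factors from $A$ and $B$ contribute $O(K^{-2/3})$. Products of $A$ and $g^\circ$ contribute $O(K^{-1}K^{-1/3}K^{1/3})$ on each of $O(K^{1/3})$ blocks, by H\"older's inequality and Lemma \ref{lem:cov}(b). Products of $B$ and $g^\circ$ contribute $O(K^{-5/6})$ by the same lemma. The $O(h+1)$ missing boundary terms contribute $O(K^{-2/3})$. Finally, $c_h\phi_l1_U$ has total variation $O(1+|l|)$, so its Riemann sum is within $O(K^{-2/3})$ of its integral.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $L\ge2$ and $\|\theta\|^2_{\rm low}=\|\mu\|^2+\sum_{|h|\le h_0}\|\Gamma_h\|^2$. Then
$\E\big[\|\tilde\theta-\theta\|^2+h_0\|\tilde\theta-\theta\|_{\rm low}^2\big]\le C\rho$.
\end{lemma}
\begin{proof}
Here $g=y$. The functions $b$ and $c_0$ are smooth functions of $(\mu,\Gamma_0)$. For $h\ge1$, each entry of $c_h$ equals the corresponding entry of $\Gamma_h$ times a smooth function of that entry, two means and two variances. The periodic Sobolev space $H^\alpha$ is an algebra that is stable under smooth maps. Thus $b$ and $c_0$ are bounded in $H^\alpha$, and $\|c_h\|_{H^\alpha}\le C\|\Gamma_h\|_{H^\alpha}$ for $h\ge1$. Lemma \ref{lem:emp} gives
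\[
\E\|\hat c_h-c_h\|^2\le C\big(n_h/K+n_h^{-2\alpha}\|c_h\|_{H^\alpha}^2\big),
\]
and Lemma \ref{lem:cov}(b) and the Riemann sum bound give the same estimate for $\hat b$. At the true parameter, the criterion \eqref{eq:pilot} therefore has expectation at most
\[
C\big(h_0^2K^{-2\alpha/(2\alpha+1)}+\rho^{-p/2}/K+\rho\big)\le C\rho .
\]
By minimality and the triangle inequality, the weighted squared distance between the moment functions of $\tilde\theta$ and of $\theta$ also has expectation at most $C\rho$.

It remains to invert the moments. Since $L\ge2$, the mean and variance of a count determine $(\E\lambda,\E\lambda^2)$ in a Lipschitz manner. Write the latent coordinate as $\mu+s\zeta$ with $\zeta$ standard normal. The Jacobian determinant of $(\mu,s)\mapsto(\E\lambda,\E\lambda^2)$ is $2(\E\sigma')^2\Cov'(\lambda,\zeta)$, where $\Cov'$ refers to the law reweighted by $\sigma'(\mu+s\zeta)$. It is positive for $s>0$, because $\lambda$ is increasing in $\zeta$. Each level set of $\E\lambda$ is a graph over $s>0$, and $\E\lambda^2$ strictly increases along it. The map is therefore a diffeomorphism onto its image, and its inverse is Lipschitz on compact sets.

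Every remaining entry of $c_h$ is a function of one latent covariance $X$ and of two means and two variances. Its derivative in $X$ is $L^2\E[\sigma'(x)\sigma'(x')]\ge c$, and its other derivatives are $O(|X|)=O(q(h))$. Integrating along the segment from $\theta$ to $\tilde\theta$, and marking the moment functions of $\tilde\theta$ by a tilde, we obtain
\[
\|\tilde\Gamma_h-\Gamma_h\|\le C\|\tilde c_h-c_h\|+Cq(h)\big(\|\tilde b-b\|+\|\tilde c_0-c_0\|\big).
\]
The lags beyond $h_1$ contribute at most $4R^2h_1^{-2\beta}\le C\rho$ to $\|\tilde\theta-\theta\|^2$. Summing over $h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix $\epsilon\in(0,1)$, and take $m$, $M$ and $g_i$ from Lemma \ref{lem:approx}. Below, $o(1)$ may depend on $\epsilon$, but $C$ does not. Let $\kappa=\kappa(d(\theta))$ and
\[
\mathcal E=\{\|\tilde\theta-\theta\|^2_{\rm low}\le h_0^{-1/2}\}.
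\]
Lemma \ref{lem:pilot} and Markov's inequality give $\mathbb P(\mathcal E^c)=o(\rho)$. The final projection keeps the loss bounded and never increases it. We may therefore work on $\mathcal E$ with the unprojected estimate. By Lemma \ref{lem:pilot}, the lags $|h|\le h_0$ contribute $o(\rho)$.

On $\mathcal E$, $\|\tilde\theta-\theta\|$ is bounded by a deterministic $o(1)$. By uniform continuity, so are $\sup|\tilde g_i-g_i|$ and $|\tilde\kappa/\kappa-1|$. For $h>h_0$ and $a_{lh}\le2\kappa$, define $\xi'_{lh}$ by
\[
Y_{lh}-\Gamma_{lh}=\xi_{lh}+\xi'_{lh}+\int_0^1\Delta_h\phi_l ,
\]
where $\xi_{lh}=\sum_i\xi_{lh}(g_i,U_i)$ and, for $u\in U_i$,
\[
\Delta_h(u)=\big[c_h(u;\tilde g_i,\theta)-\Gamma_h(u)\big]-\big[c_h(u;\tilde g_i,\tilde\theta)-\tilde\Gamma_h(u)\big].
\]

\emph{The effect of estimating $g_i$.} The error $\hat c_{lh}(g,U_i)-\int_{U_i}c_h(\cdot;g,\theta)\phi_l$ is a quadratic form in $g$, which ranges over a fixed finite-dimensional space. By Lemma \ref{lem:emp} and polarization, its random coefficients have mean square at most $C_m/K$. Replacing $g_i$ by $\tilde g_i$ therefore changes it by $o(1/K)$ in mean square on $\mathcal E$. Together with the remainder in Lemma \ref{lem:emp}, this gives $\E[|\xi'_{lh}|^21_{\mathcal E}]=o(1/K)$. No independence between the pilot and the data is used.

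\emph{The effect of estimating the noise.} Integrate Eq.~\eqref{eq:price} for $\tilde g_i$ along the segment from $\tilde\theta$ to $\theta$. On $\mathcal E$, both $\pi_\pm$ stay within $o(1)$ of the window law under $\theta(u)$, and $|X|\le C_mq(h)=o(1)$. By Lemma \ref{lem:approx}, for $u\in U_i$,
\[
|\Delta_h(u)|\le\sum_{s,s'}\epsilon^i_{ss'}\big|(\Gamma-\tilde\Gamma)_{h-s+s'}\big(u-\tfrac{s+s'}{2K}\big)\big|+C_mq(h)\sum_\pm|\pi_\pm(\theta)-\pi_\pm(\tilde\theta)| ,
\]
where the numbers $\epsilon^i_{ss'}$ do not depend on $u$ or $h$ and have sum at most $C\epsilon+o(1)$. Apply Minkowski's inequality on each cell, noting that the shifts of $U_i$ lie within $U_i$ and its two neighbors. Since $\sum_{h>h_0}q(h)^2\to0$, we get
\[
\sum_h\|\Delta_h\|^2\le(C\epsilon^2+o(1))\|\tilde\theta-\theta\|^2\qquad\text{on }\mathcal E .
\]

\emph{The leading variance.} Apply Lemma \ref{lem:cov}(c) to entry $(j,j')$ of $\xi_{lh}$. For fixed $t-t'$, away from the cell boundaries, the two covariances in that lemma are within $o(1)$ of their values under $\theta(u_{th})$, and $\phi_l(u_{t'h})=\phi_l(u_{th})+o(1)$. The summands are dominated by $C_mq(t-t')^2$. Parseval's identity then gives $K\E\xi_{lh,jj'}^2=\iint\phi_l^2S^u_{jj}S^u_{j'j'}+o(1)$. Hence, uniformly over the indices considered,
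\[
\tfrac K2\,\E\big(|\xi_{lh}|^2+|\xi_{-l,h}|^2\big)=\iint(\tr S^u)^2+o(1)\le d(\theta)+C\epsilon+o(1).
\]

\emph{Conclusion.} Let $\tilde w_{lh}=(1-a_{lh}/\tilde\kappa)_+$. On $\mathcal E$ we have $|\tilde w_{lh}-w_{lh}|\le o(1)(a_{lh}/\kappa)1\{a_{lh}\le2\kappa\}$. Suppressing indices,
\[
\hat\Gamma-\Gamma=\big[(w-1)\Gamma+w\xi\big]+\Big[(\tilde w-w)(\Gamma+\xi)+\tilde w\Big(\xi'+\int\Delta_h\phi_l\Big)\Big].
\]
By the preceding bounds, Bessel's inequality and Lemma \ref{lem:pilot}, the second bracket has total mean square at most $(C\epsilon^2+o(1))\rho$ on $\mathcal E$. In the first bracket, $\xi$ is centered and $1-w\le a/\kappa$. Using Eq.~\eqref{eq:sums}, we obtain, uniformly on $\Theta$,
\[
\E_\theta\|\hat\Psi-\Psi\|^2\le\frac1{\kappa^2}\Big(\sum_{l,\,|h|>h_0}a_{lh}^2|\Gamma_{lh}|^2+\frac{2Q}p\Big)+(C\epsilon+o(1))\rho .
\]
Let $\epsilon=\epsilon_K$ tend to zero slowly enough that the last term is $o(\rho)$. This defines $m_K$ and $M_K$ without reference to $\theta_0$. On $\Theta(\theta_0,\delta)$ the displayed sum is at most $Q+o(1)$, because the corresponding tail of $\|\theta_0\|_*^2$ vanishes. Eq.~\eqref{eq:sums} and the continuity of $d$ complete the proof.
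\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:lower}
Fix a small $\epsilon>0$. Here the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$ and $\theta_0$. Write $I_0(u,\omega)=I_{\theta_0(u)}(\omega)$.

\emph{The prior.} Consider the real Hilbert space of symbols $Z(u,\omega)=\sum_hZ_h(u)e^{-ih\omega}$ with real matrix coefficients. It has the orthonormal basis $\varphi_\nu=\phi_l(u)e^{-ih\omega}E_{jj'}$, where $\nu=(l,h,j,j')$ and $E_{jj'}$ is a matrix unit. A Fej\'er mean of $I_0^{-1/2}$ gives a positive definite trigonometric polynomial $T(u,\omega)$ in this space with
\[
TI_0T\preceq(1+\epsilon)\Id,\qquad|d_T-d(\theta_0)|\le\epsilon,\qquad\text{where }d_T:=\iint(\tr T^2)^2 .
\]
The map $Z\mapsto TZT$ is self-adjoint, bounded above and below, and changes $|l|$ and $h$ by bounded amounts. Put $c_\nu=T\varphi_\nu T$. Then $\sum_{j,j'}\|c_\nu\|^2=\iint\phi_l^2(\tr T^2)^2$, and the average of this quantity over $\pm l$ is $d_T$.

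Let $\kappa=(1-\epsilon)\kappa(d_T)$ and
\[
\Lambda=\{\nu:\ h\ge\epsilon\kappa^{1/\beta},\ a_\nu\le(1-\epsilon)\kappa\},\qquad s_\nu=\kappa/a_\nu-1 .
\]
On $\Lambda$, $s_\nu$ is bounded away from zero and infinity. Bounded changes of $|l|$ and $h$ change $s_\nu$ and $a_\nu$ by factors $1+o(1)$. Take independent variables $\zeta_\nu$ with a common smooth, compactly supported density of mean zero, variance one and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. Set
\[
Z=\sum_{\nu\in\Lambda}\sqrt{s_\nu/K}\,\zeta_\nu\varphi_\nu,\qquad\Psi=\Psi_0+TZT+(TZT)^*,\qquad\mu=\mu_0 .
\]
For $h>0$, the coefficients of $\Psi-\Psi_0$ are $\psi_\nu=\langle Z,c_\nu\rangle=O(K^{-1/2})$, and $O(\kappa^p)$ of them are nonzero. Throughout the support of the prior, we therefore have
\[
\|\theta-\theta_0\|^2=O(\rho),\qquad\|\theta-\theta_0\|_*^2=2\sum_\nu a_\nu^2\psi_\nu^2=O(1).
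\]
Only lags tending to infinity are perturbed, so Eq.~\eqref{eq:env} gives $\sup|\Psi-\Psi_0|=o(1)$. Hence the whole support satisfies Assumption (2) with some larger $R$, and Appendix \ref{app:decay} applies uniformly on it.

By self-adjointness and Eq.~\eqref{eq:sums}, the prior mean of $\|\theta-\theta_0\|_*^2$ is
\[
\frac{2+o(1)}K\sum_{\nu\in\Lambda}a_\nu^2s_\nu\|c_\nu\|^2\le\frac{d_T+o(1)}K\sum_{l,h\in\mathbb Z}a_{lh}(\kappa-a_{lh})_+=(1-\epsilon)^{p+2}Q+o(1).
\]
Each term $a_\nu^2\psi_\nu^2$ is $O(\kappa^{-p})$ and is independent of all but a bounded number of the others, so the variance is $O(\kappa^{-p})$. Since $\theta_0$ is interior, $\theta\in\Theta(\theta_0,\delta)$ with prior probability $1-o(1)$.

\emph{The Fisher information.} Let $\Lambda^\circ$ consist of those $\nu\in\Lambda$ far enough from the boundary of $\Lambda$ that $c_\nu$ is spanned by $\{\varphi_{\nu'}:\nu'\in\Lambda\}$. It omits $o(\kappa^p)$ indices. Fix $\nu=(l,h,j,j')\in\Lambda^\circ$, and move $Z$ in the unit direction $v=c_\nu/\|c_\nu\|$. Then $\Psi$ moves by $\Delta+\Delta^*$, where $\Delta=TvT$ has bounded coefficients $\Delta_{h'}(u)$ supported on $h'=h+O(1)$.

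The derivative of the conditional likelihood in $x_{t,j}$ is $e_{t,j}$ times that likelihood. By Price's formula, the score in direction $v$ is therefore
\[
\sum_{h'}\sum_{t=1}^{K-h'}\big\langle\Delta_{h'}(u_{th'}),\ \E_\theta[e_{t+h'}e_t^\top\mid y]\big\rangle .
\]
Here $y$ denotes the $K$ observed bins. With $r_t=\E_\theta[e_t\mid y]$, we have
\[
\E_\theta[e_{t+h'}e_t^\top\mid y]=r_{t+h'}r_t^\top+L^2\Cov_\theta(\lambda_{t+h'},\lambda_t\mid y).
\]
By Lemma \ref{lem:post}, the posterior covariances are $O(q(h))$ and are localized at $\{t,t+h\}$. By Lemma \ref{lem:cov}(a) and Eq.~\eqref{eq:min}, their contribution to the score has variance $O(Kh^{1-\gamma})=o(K)$.

The rest of the score is $\sum_tf_t^\top r_t$, where $f_t=\sum_{h'}\Delta_{h'}(u_{th'})^\top r_{t+h'}$ is centered and localized at $t+h$. Fix $s$. By Eq.~\eqref{eq:trunc} and the continuity of finite-window laws, $\Cov_\theta(r_{t+s},r_t)$ is within $o(1)$ of the lag-$s$ coefficient of $I_0(t/K,\cdot)$, uniformly for $\sqrt K\le t\le K-\sqrt K$. For all $t$ it is $O(q(s))$. The filter defining $f_t$ has transfer function $\Delta^*$, and $|l|,h=o(K)$. Lemma \ref{lem:cov}(c), dominated convergence and Parseval's identity now give the Fisher information
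\begin{align*}
\mathcal I_v&=K\iint\tr(\Delta^*I_0\Delta I_0)+o(K)\\
&=K\iint\tr\big(v^*\,TI_0T\,v\,TI_0T\big)+o(K)\ \le\ \big((1+\epsilon)^2+o(1)\big)K,
\end{align*}
uniformly in $\nu$ and over the support of the prior.

\emph{The Bayes risk.} We use the van Trees inequality \cite{GL} in the following form. For a smooth positive likelihood and a smooth, compactly supported prior, every estimator of a linear functional $\psi$ has Bayes risk at least $(\partial_v\psi)^2/(\E\mathcal I_v+\mathcal I_v^{\rm prior})$. In our case $\partial_v\psi_\nu=\|c_\nu\|$ and $\mathcal I^{\rm prior}_v\le(1+\epsilon+o(1))K/s_\nu$. Since $s_\nu/(1+s_\nu)=1-a_\nu/\kappa$,
\[
\E(\bar\psi_\nu-\psi_\nu)^2\ge\frac{\|c_\nu\|^2\,(1-a_\nu/\kappa)}{((1+\epsilon)^2+o(1))K}.
\]

We may assume that $\bar\Psi$ has the symmetries of $\Psi$, since projecting onto them reduces the loss. Its loss is then at least $2\sum_{\nu\in\Lambda^\circ}(\bar\psi_\nu-\psi_\nu)^2$, where $\bar\psi_\nu$ is the coefficient of $\bar\Psi-\Psi_0$ clipped to the range of $\psi_\nu$. This sum is always $O(\rho)$, so the prior event $\theta\notin\Theta(\theta_0,\delta)$ contributes $o(\rho)$ to its mean. Therefore
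\[
\sup_{\theta\in\Theta(\theta_0,\delta)}\E_\theta\|\bar\Psi-\Psi\|^2\ge\frac2{(1+\epsilon)^2K}\sum_{\nu\in\Lambda^\circ}\|c_\nu\|^2\Big(1-\frac{a_\nu}\kappa\Big)-o(\rho)\ge(1-C\epsilon)P(d_T)\rho-o(\rho).
\]
The last step uses Eq.~\eqref{eq:sums} and the fact that $\Lambda^\circ$ omits a fraction at most $C\epsilon+o(1)$ of the indices with $h>0$ and $a_\nu\le\kappa$. Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:prop}
The integers with $\cos(\omega_0h)\ge2/3$ have positive density, and $\frac23e^{-1/4}>\frac12$. For large $\tau$, at least $c_0\tau$ nonzero lags therefore satisfy $\Gamma_h\ge v/2$, where $c_0>0$ depends only on $\omega_0$. It follows that
\[
c_0\tau v^2/4\le d^{\sf or}=\sum_h\Gamma_h^2\le v^2(1+\tau).
\]
The level $N_+$ does not depend on $\tau$, so Theorem \ref{thm:noise}(b) gives $d/d^{\sf or}\to1$ for any fixed $v$ and $\mu$.

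The function $\E[g(y_t)\mid x]$ is a polynomial of degree at most $L$ in $\lambda_t$. Write it as
\[
b_0+\sum_{j=1}^Lb_j\chi_j(x_t),\qquad\chi_j(x)=e^{-j\mu-j^2v/2}\sigma(x)^j .
\]
Since $\sigma(x)\le e^x$, we have $0\le\E\chi_j'\le j$. Unit gain thus forces $\sum_{j\ge1}b_j^2\ge L^{-3}$.

As $\mu\to-\infty$, dominated convergence gives $\chi_j(x_t)\to e^{j(x_t-\mu)-j^2v/2}$ in mean square. Hence the matrix $\Cov(\chi_j(x_h),\chi_{j'}(x_0))$ converges to $(e^{jj'\Gamma_h}-1)_{j,j'}$, uniformly in $h$ and $\tau$. Multiplying the limit on both sides by $\diag(e^{-j^2\Gamma_h/2})$ gives a matrix that tends to the identity as $\Gamma_h\to\infty$. For large $v$ and $\Gamma_h\ge v/2$, the limit therefore has smallest eigenvalue at least $e^{v/2}/2$.

Fix such a $v$, and then take $\mu$ sufficiently negative. Every unit-gain $g$ satisfies $\Cov(g(y_h),g(y_0))\ge e^{v/2}/(4L^3)$ at each of the $c_0\tau$ lags above. Consequently
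\[
\liminf_{\tau\to\infty}\ \inf_g\frac{d_g}{d^{\sf or}}\ge\frac{c_0\,e^v}{16L^6v^2},
\]
which exceeds $A$ when $v$ is large. \hfill$\square$

\end{document}
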